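# CENTRAL LIMIT AND DONSKER THEOREMS FOR RANK STATISTICS WITH NON-SMOOTH SCORES UNDER A FIXED SMOOTH COPULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_1,\dots,R_n$ be the vectors of coordinatewise ranks of an i.i.d. sample in $\mathbb R^d$ with continuous margins. Suppose that the copula has a positive $C^2$ density whose logarithmic derivatives obey a growth bound at the boundary, as do the nonsingular Gaussian and Student copulas. We prove a central limit theorem for $\sum_i J_n(R_i)$, with explicit centering and variance, for every sequence of score arrays satisfying two size conditions. No continuity, monotonicity or bounded variation of the scores is required. This gives a counterpart, under fixed dependence, of Hoeffding's combinatorial central limit theorem. We also prove that the empirical checkerboard copula process converges over every countable Donsker class with an envelope of Chernoff–Savage growth. As an application, kernel estimators of a conditional density on the rank scale are asymptotically normal whenever the bandwidths tend to zero and $na_nh_n\to\infty$. The Donsker theorem can fail if the copula density is only Hölder continuous, of any given order below one.

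*Key words and phrases:* Linear rank statistics, fixed alternatives, combinatorial central limit theorem, empirical copula process, Donsker class, rank nearest neighbor estimators.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with continuous marginal d.f.'s $G_1,\dots,G_d$. Put $U_{ij}=G_j(X_{ij})$, and let $P$ be the law of $U_i=(U_{i1},\dots,U_{id})$, that is, the copula. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. Many procedures substitute $R_i/n$ for the unobservable $U_i$, and so lead to statistics

$$n^{-1}\sum_{i=1}^nJ_n(R_i).\tag{1.1}$$

Mehra, Ramakrishnaiah and Sashikala (2000) made this substitution in the covariate of a kernel estimator of the conditional density and its derivatives. They controlled its effect by a Taylor expansion of the kernel. They assume three derivatives of that kernel and, for the $j$-th density derivative, $na_n^2h_n^{1+2j}/\log n\to\infty$. The window $a_n$ must therefore be much wider than $n^{-1/2}$, the distance by which ranking moves an observation. This raises a general question: do limit theorems for (1.1) really require the score to be nearly unchanged by that movement?

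Under independence they do not. For $d=2$, Hoeffding (1951) proved asymptotic normality for arbitrary arrays with no dominant entry; see also Owen (1992) and Barbour and Janson (2009). Under fixed dependence, the general results known to us all impose regularity on the scores. This is so for Chernoff and Savage (1958), Hájek (1968) and Ruymgaart *et al.* (1972), and for the extensions to scores with jumps by Dupač and Hájek (1969) and Ruymgaart (1974). For processes indexed by functions, the closest work is that of van der Vaart and Wellner (2007) on smooth functions and of Radulović *et al.* (2017) on functions of bounded variation and on smooth functions. Berghaus *et al.* (2017) treat unbounded scores under a weighted variation condition. These papers ask less of the distribution than we shall.

We show that, for a smooth copula, regularity of the scores can be dropped altogether. For $r\in\{1,\dots,n\}^d$, call $\Delta_r=\prod_j((r_j-1)/n,r_j/n]$ a *cell*. Call a function that is constant on cells an *array*. Define

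$$P_n^\#f=\frac1n\sum_{i=1}^nn^d\int_{\Delta_{R_i}}f(u)\,du,\qquad Z_nf=\sqrt n\,(P_n^\#f-Pf).\tag{1.2}$$

The measure $P_n^\#$ is the empirical checkerboard copula, and its margins are uniform. For an array, $P_n^\#f=n^{-1}\sum_if(R_i/n)$, so (1.2) includes every statistic (1.1).

The proofs group the ranks into blocks, of length about $n^\beta$ away from the boundary. If $\beta<2/3$, the order within a block is almost uniformly random, and the theory for independence governs the fine structure of the score. If $\beta>1/2$, blocks are longer than the displacement due to ranking, and the coarse structure can be linearized. The two ranges overlap, so every score is covered.

Section 2 gives the assumptions and results, and Section 3 the proofs. Section 4 shows that some smoothness of the copula is indispensable.

## 2. Assumptions and preliminaries

Put $w(t)=\min(t,1-t)$ and $\delta(u)=\min_jw(u_j)$.

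ASSUMPTION A. The copula $P$ has a positive $C^2$ density $c$ on $(0,1)^d$, and for some $K,\gamma\ge0$,

$$|\partial^\alpha\log c(u)|\le K\{\log(1/\delta(u))\}^\gamma\prod_jw(u_j)^{-\alpha_j},\qquad|\alpha|=1,2.$$

The weights resemble those of Segers (2012) and allow unbounded densities and tail dependence. Here are some examples.

(a) Every copula density that is positive and $C^2$ on the closed cube satisfies A.

(b) For a nonsingular Gaussian copula, $\log c$ is quadratic in the normal quantiles $z(u_j)$. Since $z^2=O(\log(1/w))$, $wz'=O(1)$ and $w^2z''=O(|z|)$, A holds with $\gamma=1$.

(c) For a nonsingular Student copula, the quantile function satisfies $w|z'|+w^2|z''|=O(1+|z|)$. The derivatives of $\log c$ in the $z_j$ are $O(\prod_j(1+|z_j|)^{-\alpha_j})$, so A holds with $\gamma=0$.

(d) For a Clayton copula with positive parameter, $\log c$ has bounded first and second derivatives in the variables $\log u_j$, so again $\gamma=0$.

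Write $\|f\|$ for the $L^2(P)$ norm, and $\|f\|_\nu=\|\delta^{-\nu}f\|$ for $0<\nu<1/2$. Define

$$M_jf(u)=E[f(U_1)\mid U_{1j}=u_j],\qquad K_jf(u)=\int f(v)\,\partial_jc(v)\,(1\{u_j\le v_j\}-v_j)\,dv,$$

$$\Lambda f=f-\sum_{j=1}^d(M_jf+K_jf),\qquad\sigma^2(f)=\operatorname{Var}\Lambda f(U_1).\tag{2.1}$$

For smooth, compactly supported $f$, integration by parts identifies $\Lambda f$, up to a constant, with the classical influence function. In (2.1) the derivative falls on $c$.

Classes $\mathcal F$ of measurable functions are taken to be countable, and $\|\cdot\|_{\mathcal F}$ denotes the supremum of the absolute value over $f\in\mathcal F$. With independent random signs $\varepsilon_i$, put

$$\alpha_nf=n^{-1/2}\sum_{i\le n}(f(U_i)-Pf),\qquad\rho_m(\mathcal F)=E\Big\|m^{-1/2}\sum_{i\le m}\varepsilon_if(U_i)\Big\|_{\mathcal F}.$$

We use the standard symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Chapters 4 and 6). By Jensen's inequality, applying a fixed conditional expectation to every $f$ does not increase $\rho_m$.

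Assumption A gives $\int\delta^{2\nu}(\partial_j\log c)^2w(u_j)\,dP<\infty$. Let $G_{nj}$ be the empirical d.f. of the $U_{ij}$. Then $\alpha_nK_jf=\sqrt n\int f(v)\partial_jc(v)(G_{nj}(v_j)-v_j)\,dv$. The Minkowski and Cauchy–Schwarz inequalities therefore yield

$$\|K_jf\|+\|\Lambda f\|\le C\|f\|_\nu,\qquad E\|\alpha_nK_jf\|_{\mathcal F}\le C\sup_{\mathcal F}\|f\|_\nu.\tag{2.2}$$

We also need the following result of Hoeffding (1951).

PROPOSITION 2.1. *Let $(x_{ir})$ be a real $b\times b$ matrix with zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_ix_{i\pi(i)}$ has variance $v=(b-1)^{-1}\sum x_{ir}^2$. Along any sequence of such matrices with $\max x_{ir}^2/v\to0$, the standardized sum converges in law to $N(0,1)$.*

**Main results.** Assumption A is in force in the following three theorems and the corollary. The first theorem bounds the rank process by quantities defined from i.i.d. observations. For $0<\tau<1$, let $Q_n(\tau)=\{u:n\delta(u)\ge n^\tau\}$.

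THEOREM 2.1. *Let $0<\tau<1$ and $0<\nu<1/2$. There are $C,\kappa>0$ such that, for every $n$ and every class $\mathcal F$ with an envelope $F$ vanishing off $Q_n(\tau)$,*

$$E\|Z_nf\|_{\mathcal F}\le C\Big\{\rho_n(\mathcal F)+\sup_{\mathcal F}\|f\|_\nu+\mathcal E_n\Big\},$$

*where*

$$\mathcal E_n=n^{-\kappa}\Big(\max_{m\le n}\rho_m(\mathcal F)+\|F\|\Big)+n^{-1}\|F\|_\infty.$$

THEOREM 2.2. *Let $f_n$ be any arrays such that, for some $0<\nu<1/2$,*

$$\|f_n\|_\nu=O(1),\qquad\sup_u|f_n(u)|\,(\delta(u)\vee n^{-1})^{-\nu}=o(\sqrt n).\tag{2.3}$$

*Then $E\exp(itZ_nf_n)-\exp(-t^2\sigma^2(f_n)/2)\to0$ for every real $t$. In particular, if $\liminf\sigma(f_n)>0$, then*

$$\frac{\sum_{i\le n}f_n(R_i/n)-nPf_n}{\sqrt n\,\sigma(f_n)}\to_{\mathcal L}N(0,1).$$

THEOREM 2.3. (i) *Let $\mathcal F$ be a $P$-Donsker class with $|f|\le C_0\delta^{\eta-1/2}$ for all $f\in\mathcal F$, where $C_0,\eta>0$. Then*

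$$E\|Z_nf-\alpha_n\Lambda f\|_{\mathcal F}\to0.$$

*Moreover, $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\operatorname{Cov}(\Lambda f(U_1),\Lambda g(U_1))$.*

(ii) *Let $\mathcal F$ be uniformly bounded, with finite uniform entropy integral relative to a constant envelope. Put $f^{(n)}(u)=f(\lceil nu\rceil/(n+1))$, and suppose $\sup_{\mathcal F}\|f^{(n)}-f\|\to0$. Then the same conclusions hold for the process*

$$n^{-1/2}\sum_{i\le n}\{f(R_i/(n+1))-Pf^{(n)}\}.$$

For $d=2$, $c(u,\cdot)$ is the conditional density of $U_{12}$ given $U_{11}=u$. Ranking both variables in a product kernel estimator gives $\hat c_n=P_n^\#k_n$, where

$$k_n(s,t)=\frac1{a_nh_n}\,k_1\Big(\frac{u-\lceil ns\rceil/n}{a_n}\Big)\,k_2\Big(\frac{v-\lceil nt\rceil/n}{h_n}\Big).$$

COROLLARY 2.1. *Let $(u,v)\in(0,1)^2$, and let $k_1,k_2$ be bounded, compactly supported and Riemann integrable. If $a_n,h_n\to0$ and $na_nh_n\to\infty$, then*

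$$(na_nh_n)^{1/2}(\hat c_n-Pk_n)\to_{\mathcal L}N\Big(0,\ c(u,v)\int k_1^2\int k_2^2\Big).$$

*Remark* 2.1. For arrays supported in a fixed compact subset of $(0,1)^d$, (2.3) says that the mean square is bounded and the largest entry is $o(\sqrt n)$. These are the size conditions familiar from Proposition 2.1. Adjacent entries, and arrays for different $n$, may be unrelated. Every uniformly bounded sequence of arrays satisfies (2.3).

*Remark* 2.2. Theorem 2.3(i) covers every uniformly bounded Donsker class, and every single measurable score of the stated growth. Part (ii) covers every VC class of convex sets, because thin neighborhoods of their boundaries have uniformly small Lebesgue measure. In Corollary 2.1, one bandwidth may be far below $n^{-1/2}$. Derivative estimators are covered by taking a derivative of a kernel as $k_2$.

## 3. Proofs

Fix $\tau$, $\nu$ and $\beta\in(1/2,2/3)$, and let $n$ be large. Write

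$$Q_n=Q_n(\tau),\quad V_i=R_i/n,\quad L=\log n,\quad N(t)=nw(t),\quad N(u)=n\delta(u).$$

In the lemmas, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d,K,\gamma,\tau,\nu,\beta$. So does $\kappa>0$, which may decrease from line to line. Where $N\gtrsim n^\tau$, any power of $L$ is absorbed by an arbitrarily small power of $N$.

*Blocks.* Let $\varphi(r)=\int_0^r\min(x,n-x)^{-\beta}dx$. For $\theta\in[0,1)$, group the ranks $r$ into *blocks* according to the value of $\lfloor\varphi(r)+\theta\rfloor$. Identify a block with the union of its intervals $((r-1)/n,r/n]$.

A block is *active* if it meets $\{t:N(t)\ge n^\tau\}$. It then contains $b=(1+o(1))N(t)^\beta$ ranks, for any $t$ in it. A *box* is a product of $d$ blocks, and is active if all its factors are. The active boxes cover $Q_n$ and lie in $Q_n(\tau/2)$. All bounds below are uniform in $\theta$.

Call $u$ *inner* if $N(u)\ge n^\tau/4$, and then put

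$$W(u)=\{v:n|v_j-u_j|\le3N(u_j)^\beta\text{ for all }j\}.$$

By Assumption A,

$$c(v)/c(u)=1+O(n^{-\kappa}),\qquad w(v_j)/w(u_j)=1+O(n^{-\kappa})\qquad(v\in W(u)).\tag{3.1}$$

In particular, these relations hold within each active box.

Given the sample, draw $U_i^*$ independently and uniformly from $W(U_i)$ when $U_i$ is inner. Otherwise put $U_i^*=0$, where all our functions are taken to vanish. The $U_i^*$ are i.i.d. and, by (3.1), have density $\lesssim c$ away from $0$.

If $f$ is supported on inner points and $\eta>0$ is fixed, Cauchy–Schwarz and the uniform margins give

$$P(|f|N^{-1/2-\eta})\lesssim n^{-1/2-\tau\eta}\|f\|.\tag{3.2}$$

*A good event.* Let $\Omega_n$ be the event that $\min_i\delta(U_i)\ge n^{-20}$ and that, for each $j$,

$$\big|\#\{i:U_{ij}\in J\}-n|J|\big|\le L^2(\sqrt{n|J|}+1)\quad\text{for all intervals }J\subset[0,1],\tag{3.3}$$

$$\Big|\sum_{i\in\mathcal I}w(U_{ij})\,\partial_j\log c(U_i)\Big|\le L^{\gamma+1}|\mathcal I|^{1/2}\tag{3.4}$$

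for all index sets $\mathcal I$ whose $j$-th ranks are consecutive. We claim that $\Pr(\Omega_n^c)\le n^{-10}$.

For (3.3), apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$ and use monotonicity.

For (3.4), condition on all the $j$-th coordinates. The summands are then independent. They are centered because $\int\partial_jc\,du_{-j}=0$ for almost every $u_j$, which follows from Fubini's theorem and the uniform margins. Truncate them to $\{\delta(U_i)\ge n^{-20}\}$. They become $O(L^\gamma)$, and their conditional means have expected absolute value $O(n^{-20}L^\gamma)$. By Markov's inequality, all these means are at most $1/n$ in absolute value, except with probability $O(n^{-18}L^\gamma)$. Hoeffding's inequality and a union bound now prove the claim.

On $\Omega_n$, (3.3) gives $n|U_{ij}-V_{ij}|\lesssim L^2N(V_{ij})^{1/2}=o(b)$ in active blocks. Hence

$$V_i\in B,\ B\text{ an active box}\quad\Longrightarrow\quad U_i\text{ is inner},\ \ B\subset W(U_i),\ \ |B|\gtrsim|W(U_i)|.\tag{3.5}$$

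We begin with two comparisons. The first is a standard thinning argument. The second adapts Hoeffding's (1963) comparison of sampling with and without replacement.

LEMMA 3.1. (a) *Let $(Y_i)$ and $(Y_i')$ be two finite sequences, each with independent terms, and let the maps $x_i$ take values in a normed space. Suppose that on $\{x_i\ne0\}$ the law of $Y_i$ is at most $A\ge1$ times that of $Y_i'$. Then*

$$E\Big\|\sum\varepsilon_ix_i(Y_i)\Big\|\le A\,E\Big\|\sum\varepsilon_ix_i(Y_i')\Big\|.$$

(b) *For $b\ge10$, a uniform permutation $\pi$ can be coupled with i.i.d. uniform $J_1,\dots,J_b\in\{1,\dots,b\}$ so that, for some $\lambda\in[1/4,1]$,*

$$E\Big[\sum_ix(i,J_i)\,\Big|\,\pi\Big]=\lambda\sum_ix(i,\pi(i))$$

*for every vector-valued matrix $x$ with zero row sums.*

PROOF. (a) Let $p_i\le A$ be the density ratio on $\{x_i\neq0\}$. Retaining $x_i(Y_i)$ with probability $1/A$ gives the same law as retaining $x_i(Y_i')$ with probability $p_i(Y_i')/A$. Apply Jensen's inequality to the first description and contraction to the second.

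(b) Put $\pi(i)=J_i$ when the value $J_i$ occurs only once. Match the remaining indices and values uniformly at random. Invariance under relabeling of values shows that $\pi$ is uniform and independent of $(\pi^{-1}(J_i))_i$. By symmetry, $\Pr(\pi^{-1}(J_i)=k)$ takes one value $p\ge(1-1/b)^{b-1}\ge1/e$ for $k=i$, and one value $p'\le1/(b-1)$ for $k\ne i$. Take $\lambda=p-p'$. □

Let $\mathcal H_j$ be the $\sigma$-field generated by all $U_{ik}$ with $k\ne j$, the order statistics $q_1<\dots<q_n$ of the $j$-th coordinates, and the block containing each $R_{ij}$. Write $y_i=U_{i,-j}$, and display the $j$-th argument of a function first.

Given $\mathcal H_j$, the assignments $\pi:i\mapsto R_{ij}$ in different blocks are independent. In a block $I$ with index set $\mathcal I$, the probability of $\pi$ is proportional to $\prod_{i\in\mathcal I}c(q_{\pi(i)},y_i)$. Let $E_0$ denote expectation under uniform assignments, and put $p_i(r)=\Pr(R_{ij}=r\mid\mathcal H_j)$.

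LEMMA 3.2. *On $\Omega_n$ the following hold.*

(a) *In each active block, the conditional law of $\pi$ has density $1+O(1/L)$ relative to the uniform law, outside a set of probability $O(n^{-10})$ under both laws.*

(b) *Suppose $V_i$ lies in an active box $B$. Let $u,u'\in B$ differ only in coordinate $j$, and put $r=\lceil nu_j\rceil$, $r'=\lceil nu_j'\rceil$. Then*

$$\frac{p_i(r)}{p_i(r')}=\frac{c(u)}{c(u')}\{1+O(N(V_i)^{-2/3})\}.$$

PROOF. Let $N=N(t)$ for a point $t$ of the block. Fix a rank $r_0$ in the block and put $\ell_{ir}=\log\{c(q_r,y_i)/c(q_{r_0},y_i)\}$. By (3.3) and Assumption A,

$$q_r-q_{r'}=(r-r')/n+O(L^2\sqrt b/n),$$

$$\ell_{ir}-\ell_{ir'}=(q_r-q_{r'})\,\partial_j\log c(U_i)+O(L^\gamma N^{2\beta-2}).\tag{3.6}$$

Also $|\ell_{ir}|\le\ell:=CL^\gamma N^{\beta-1}$. Since $\beta<2/3$, we have $b\ell^2\le n^{-\kappa}$.

(a) Let $Y=\sum_i\ell_{i\pi(i)}-E_0\sum_i\ell_{i\pi(i)}$. The density in question is $e^Y/E_0e^Y$. A transposition changes $Y$ by at most $4\ell$. Exposing $\pi$ one value at a time, Azuma's bound gives

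$$1\le E_0e^{sY}\le\exp(8s^2b\ell^2)\qquad(s\in\mathbb R).$$

Thus $\{|Y|>1/L\}$ has uniform probability smaller than any power of $1/n$. By Cauchy–Schwarz, the same holds under the conditional law.

(b) Let $r\ne r'$. Exchanging these two values gives the exact identity

$$\frac{p_i(r)}{p_i(r')}=e^{\ell_{ir}-\ell_{ir'}}\,E\big[e^{\ell_{kr'}-\ell_{kr}}\mid\mathcal H_j,\ \pi(i)=r'\big],\qquad k=\pi^{-1}(r).$$

Another transposition shows that the conditional law of $k$ is uniform on $\mathcal I\setminus\{i\}$ up to a factor $1+O(\ell)$. By (3.4) and (3.6), the expectation is therefore

$$1+\frac1{b-1}\sum_{k\ne i}(\ell_{kr'}-\ell_{kr})+O(\ell^2)=1+O\big(L^C(N^{\beta/2-1}+N^{2\beta-2})\big).$$

Both exponents are below $-2/3$. Finally, (3.5) and Assumption A give

$$\log c(u)-\log c(u')=(u_j-u_j')\,\partial_j\log c(U_i)+O(L^\gamma N(V_i)^{2\beta-2}).$$

By (3.6), this differs from $\ell_{ir}-\ell_{ir'}$ by $O(N(V_i)^{-2/3})$. □

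LEMMA 3.3. *Let $\mathcal F$ be a class of arrays supported on active boxes, with envelope $F$. Then*

$$E\Big\|\sum_i\{f(V_i)-E[f(V_i)\mid\mathcal H_j]\}\Big\|_{\mathcal F}\lesssim\sqrt n\,\rho_n(\mathcal F)+n^{-9}\|F\|_\infty.\tag{3.7}$$

*If $\psi\ge0$ is such an array, then for $k=1,2$,*

$$E\prod_{i\le k}\psi(V_i)\lesssim(P\psi)^k+n^{-10}\|\psi\|_\infty^k.\tag{3.8}$$

PROOF. First work conditionally on $\mathcal H_j$, at a point of $\Omega_n$. Let $x(i,r)$ be fixed vectors of norm at most $\|F\|_\infty$ that vanish in inactive blocks. Put $T_I=\sum_{i\in\mathcal I}x(i,\pi(i))$. Let the $J_i$ be independent and uniform on the respective blocks. Then

$$\begin{aligned}E\Big\|\sum_I(T_I-ET_I)\Big\|&\le2E\Big\|\sum_I\varepsilon_I(T_I-E_0T_I)\Big\|\\&\lesssim E_0\Big\|\sum_I\varepsilon_I(T_I-E_0T_I)\Big\|+n^{-9}\|F\|_\infty\\&\lesssim E\Big\|\sum_i\varepsilon_ix(i,J_i)\Big\|+n^{-9}\|F\|_\infty.\end{aligned}\tag{3.9}$$

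The second line uses Lemmas 3.2(a) and 3.1(a). The third uses Lemma 3.1(b) for the row-centered matrices, followed by Jensen's inequality, contraction and symmetrization.

For $D\subset\{1,\dots,d\}$, form $V_i^D$ by replacing each rank $R_{ij}$, $j\in D$, by an independent uniform draw from its block. Put

$$A(D)=E\Big\|\sum_i\varepsilon_i'f(V_i^D)\Big\|_{\mathcal F},$$

with fresh signs $\varepsilon'_i$. For $j\notin D$, apply (3.9) to $x(i,r)=(\varepsilon_i'f(r/n,V^D_{i,-j}))_{f}$. This bounds the fluctuation about the conditional mean in terms of $A(D\cup\{j\})$.

The conditional mean itself is the expectation over $(J_i)$ of $\sum_ibp_i(J_i)x(i,J_i)$. By Lemma 3.2(b) and (3.1), $bp_i\le2$ whenever $x(i,\cdot)\ne0$, and $p_i$ does not depend on the signs. Jensen's inequality and contraction thus bound this term as well. Including the contribution of $\Omega_n^c$, we get

$$A(D)\lesssim A(D\cup\{j\})+n^{-9}\|F\|_\infty.$$

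When $D=\{1,\dots,d\}$, the functions are in effect evaluated at independent uniform points of the boxes containing the $V_i$. By (3.5) and Lemma 3.1(a), these points may be replaced first by $U_i^*$ and then by $U_i$. Hence every $A(D)$ is bounded by a multiple of the right side of (3.7). One more use of (3.9), without the signs $\varepsilon_i'$, reduces (3.7) to this bound for $A(\{j\})$.

For (3.8), Lemma 3.2(a) shows that the conditional law of $(R_{ij})_{i\le k}$, in active blocks, is at most a constant times the law of independent uniform draws, apart from mass $O(n^{-10})$. Replace the coordinates one at a time, and finish with (3.5) and the density bound for $U_i^*$. □

For $0\le j\le d$, let $\Pi_j$ be conditional expectation under $P$ given the blocks of $u_1,\dots,u_j$ and the values $\lceil nu_{j+1}\rceil,\dots,\lceil nu_d\rceil$. Put

$$D_j=\Pi_{j-1}-\Pi_j,\qquad Sf=\int_0^1\Pi_df\,d\theta,\qquad S_jf=\int_0^1E_P[f\mid\text{block of }u_j]\,d\theta.$$

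By (3.1), $\|\Pi_jf\|_\nu+\|Sf\|_\nu\lesssim\|f\|_\nu$ for $f$ supported in $Q_n$. In the next two lemmas, $\mathcal F$ is as in Theorem 2.1.

LEMMA 3.4. *We have*

$$E\Big\|E[Z_nD_jf\mid\mathcal H_j]\Big\|_{\mathcal F}\lesssim\mathcal E_n,\qquad E\|Z_n(f-Sf)\|_{\mathcal F}\lesssim\rho_n(\mathcal F)+\mathcal E_n.$$

PROOF. Let $g=D_jf$. These functions have envelope $F'=\Pi_{j-1}F+\Pi_jF$.

The atom of $\Pi_j$ containing $V_i$ splits into atoms $A_r$ of $\Pi_{j-1}$, indexed by the ranks $r$ of one block, and $\sum_rg(A_r)P(A_r)=0$. In an active box, integration of Lemma 3.2(b) gives

$$p_i(r)=\{1+O(N(V_i)^{-2/3})\}\,P(A_r)\Big/\sum_{r'}P(A_{r'}).$$

Thus on $\Omega_n$,

$$|E[g(V_i)\mid\mathcal H_j]|\lesssim E[N(V_i)^{-2/3}F'(V_i)\mid\mathcal H_j].$$

Since $Pg=0$, the first assertion follows from (3.8) and (3.2). Adding (3.7) gives $E\|Z_nD_jf\|_{\mathcal F}\lesssim\rho_n(\mathcal F)+\mathcal E_n$.

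On a cell meeting $Q_n$, the density $c$ varies by a factor $1+O(L^\gamma/N)$. So the Lebesgue average of $f-\Pi_0f$ on that cell is $O(N^{-2/3}\Pi_0F)$. Again (3.8) and (3.2) give $E\|Z_n(f-\Pi_0f)\|_{\mathcal F}\lesssim\mathcal E_n$. Sum these bounds and average over $\theta$. □

LEMMA 3.5. *With $\Lambda'f=Sf-\sum_j(S_jf+K_jSf)$,*

$$E\|Z_nSf-\alpha_n\Lambda'f\|_{\mathcal F}\lesssim\mathcal E_n.$$

PROOF. *Step 1: stability of $Sf$.* Let $B_\theta(v)$ be the box containing $v$. Then $Sf(u)=\int k(u,v)f(v)\,dv$, where

$$k(u,v)=c(v)\int_0^1\frac{1\{u\in B_\theta(v)\}}{P(B_\theta(v))}\,d\theta.$$

Call a map $H(u)=(H_j(u_j))_j$ *regular* if $n|H_j(t)-t|\le2L^2(N(t)^{1/2}+1)$ for all $j,t$. Let $H,H'$ be regular, and suppose that for some $0\le m\le n$,

$$n|H_j(t)-H_j'(t)|\lesssim L^2\{(mw(t))^{1/2}+1\}.\tag{3.10}$$

For $v\in Q_n$, both $k(H(u),v)$ and $k(H'(u),v)$ vanish unless $u$ is inner and $v\in W(u)$. In that case $c(v)/P(B_\theta(v))\lesssim1/|W(u)|$. By the definition of $\varphi$, the set of $\theta$ for which $H(u)$ and $H'(u)$ lie in different boxes has measure

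$$\lesssim\sum_j(n|H_j(u_j)-H_j'(u_j)|+1)\,N(u_j)^{-\beta}.$$

Consequently $\psi_f=Sf\circ H-Sf\circ H'$ has the representation

$$\psi_f(u)=E[\omega(u,U_1^*)f(U_1^*)\mid U_1=u],\qquad|\omega|\lesssim n^{-\kappa}(m/n)^{1/2}+L^2N(u)^{-\beta},\tag{3.11}$$

with $\omega$ not depending on $f$. Split $\omega$ into two parts bounded by these two terms. For the first use symmetrization, Jensen's inequality, contraction and Lemma 3.1(a). For the second use the envelope and (3.2). This gives

$$E\Big\|\sum_{i\le m}(\psi_f(U_i)-P\psi_f)\Big\|_{\mathcal F}\lesssim mn^{-1/2-\kappa}(\rho_m(\mathcal F)+\|F\|).\tag{3.12}$$

*Step 2: separating each observation from the ranking map.* We use the successive halving device of Bousquet *et al.* (2020). Put

$$H_j^i(t)=n^{-1}(1+\#\{k\ne i:U_{kj}\le t\}),\qquad\xi_i=Sf(H^i(U_i))-P(Sf\circ H^i).$$

Note that $H^i(U_i)=V_i$. Split $\{1,\dots,n\}$ repeatedly into nearly equal halves, down to singletons. This gives a tree with $O(L)$ levels. For a node $A$ and $i\in A$, put $\xi_i^A=E[\xi_i\mid U_i,(U_k)_{k\notin A}]$. If $A^+$ denotes the parent of $A$, then

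$$\sum_i\xi_i=\sum_iE[\xi_i\mid U_i]+\sum_{A\ne\mathrm{root}}\ \sum_{i\in A}(\xi_i^A-\xi_i^{A^+}).$$

Fix $A$ and put $m=|A|$. Build a map $H$ by the formula for $H^i$, using $(U_k)_{k\notin A}$ and $m-1$ fresh observations. Build $H'$ from the same points, but with those indexed by $A^+\setminus A$ also replaced by fresh ones. For each $i\in A$, $\xi_i^A-\xi_i^{A^+}$ is the expectation of $\psi_f(U_i)-P\psi_f$ over the fresh observations.

The pair $(H,H')$ is independent of $(U_i)_{i\in A}$. By Bernstein's inequality, both maps are regular and satisfy (3.10), except with probability $O(n^{-10})$. Jensen's inequality and (3.12) therefore bound the contribution of $A$, with an extra term $O(mn^{-10}\|F\|_\infty)$. The sizes $m$ sum to at most $n$ on each level.

The same argument, with $m=n$ and $H'$ the identity, compares $\sum_iE[\xi_i\mid U_i]$ with $\sqrt n\,\alpha_nSf$.

Finally, put $G_n(u)=(G_{nj}(u_j))_j$. Since $n|H_j^i-G_{nj}|\le1$, (3.11) with $m=0$ and (3.2) give, on $\Omega_n$,

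$$|P(Sf\circ H^i)-P(Sf\circ G_n)|\lesssim n^{-1/2-\kappa}\|F\|.$$

Altogether,

$$E\big\|\sqrt n\{P_n^\#Sf-P(Sf\circ G_n)\}-\alpha_nSf\big\|_{\mathcal F}\lesssim\mathcal E_n.\tag{3.13}$$

Apply (3.13) also in dimension one, to the class $\{M_jf\}$. The smoothed function is then $S_jf$, and $P_n^\#S_jf=Pf$ exactly. Hence

$$E\big\|\sqrt n\{P(S_jf\circ G_n)-Pf\}+\alpha_nS_jf\big\|_{\mathcal F}\lesssim\mathcal E_n.\tag{3.14}$$

*Step 3: the term $P(Sf\circ G_n)$.* Work on $\Omega_n$. For an active box $B=\prod I_j$, write $G_n^{-1}(B)=\prod\hat I_j$. Let $b_j=n|I_j|$, and let $T_j$ be the increasing affine map from $I_j$ onto $\hat I_j$. By (3.3),

$$x_j:=|\hat I_j|/|I_j|-1=O(L^2b_j^{-1/2}),$$

$$T_j(t)-t=-(G_{nj}(t)-t)+O(L^2\sqrt{b_j}/n).$$

Now $P(G_n^{-1}B)=\prod_j(1+x_j)\int_Bc(Tv)\,dv$. Expanding, with $N=N(v)$ for any $v\in B$, gives

$$P(G_n^{-1}B)=P(B)\Big(1+\sum_jx_j\Big)-\sum_j\int_B\partial_jc(v)(G_{nj}(v_j)-v_j)\,dv+O(L^CN^{-\beta}P(B)).$$

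Indeed, up to powers of $L$, the omitted relative errors are $N^{-\beta}$, $N^{-(1+\beta)/2}$, $N^{\beta/2-1}$ and $N^{-1}$. The first is the largest.

Multiply by the value of $\Pi_df$ on $B$, sum over $B$, and average over $\theta$. Since $\beta>1/2$, (3.2) gives

$$P(Sf\circ G_n)-Pf=\sum_j\{P(S_jf\circ G_n)-Pf\}-n^{-1/2}\sum_j\alpha_nK_jSf+O(n^{-1/2-\kappa}\|F\|).$$

Off $\Omega_n$, every term is $O(n\|F\|_\infty)$. Combine this expansion with (3.13), (3.14) and $PSf=Pf$. □

PROOF OF THEOREM 2.1. The operators $S$ and $S_j$ are averages of conditional expectations. Symmetrization and (2.2) therefore give

$$E\|\alpha_n\Lambda'f\|_{\mathcal F}\lesssim\rho_n(\mathcal F)+\sup_{\mathcal F}\|f\|_\nu.$$

Add Lemmas 3.4 and 3.5. The finitely many small $n$ are covered by enlarging $C$. □

We record two consequences. For a single function supported in $Q_n(\tau)$, with any fixed $\tau$,

$$E|Z_nf|\lesssim\|f\|_\nu+n^{-1}\|f\|_\infty.\tag{3.15}$$

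Next, by (3.1), $M_j\Pi_df$ differs from its block average by $O(n^{-\kappa}M_j\Pi_d|f|)$. That block average is $E_P[f\mid\text{block of }u_j]$. Thus $\|\Lambda'f-\Lambda Sf\|\lesssim n^{-\kappa}\|f\|$. Lemma 3.5, (2.2) and (3.15) now give

$$E|Z_nf-\alpha_n\Lambda f|\lesssim\|f-Sf\|_\nu+n^{-\kappa}\|f\|+n^{-1}\|f\|_\infty.\tag{3.16}$$

PROOF OF THEOREM 2.2. *Step 1: truncation.* Take $\tau=\nu/2$. Let $f_n^b$ be the part of $f_n$ on cells not contained in $Q_n$. Both $P$ and $P_n^\#$ give these cells mass $O(n^{\tau-1})$. By (2.3) and (2.2),

$$Z_nf_n^b=o(n^{\tau+\tau\nu-\nu})=o(1),\qquad\sigma(f_n^b)\lesssim\|f_n^b\|_{\nu/2}\to0.$$

We may thus assume that $f=f_n$ is supported in $Q_n$. Take $\beta=0.65$ and $\theta=0$. Then $f=\sum_jD_jf+\Pi_df$. Each term has bounded $\|\cdot\|_\nu$ norm and supremum $o(\sqrt n)$.

*Step 2: variances within blocks.* Fix $j$, and put $g=D_jf$ and $g_j^\circ=g-M_jg$. In each active block, form the matrix $a_{ir}=g(r/n,V_{i,-j})$. Put

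$$T_I=n^{-1/2}\sum_{i\in\mathcal I}a_{i\pi(i)},\qquad v_I=\operatorname{Var}_0T_I.$$

We claim that

$$\sum_Iv_I=\|g_j^\circ\|^2+o_p(1).\tag{3.17}$$

Let $A_j$ denote Lebesgue averaging over the block in coordinate $j$. Since $\Pi_jg=0$, (3.1) gives

$$|A_jg|\lesssim n^{-\kappa}A_j|g|.\tag{3.18}$$

So the row means of $(a_{ir})$ are negligible. Write $a_{\cdot r}$ for the column means. Double centering and Proposition 2.1 give

$$\sum_Iv_I=(1+o(1))\,P_n^\#A_j(g^2)-n^{-1}\sum_ra_{\cdot r}^2.$$

We have $\|A_j(g^2)\|_\nu\lesssim\|g\|_\infty\|g\|_\nu=o(\sqrt n)$. By (3.15) and (3.1), the first term is $\|g\|^2+o_p(1)$.

For the second term, let $r$ belong to an active block $I$ of $b$ ranks. Put

$$\chi_r(u)=g(r/n,u_{-j})1\{u_j\in I\},\qquad m_r^2=E_P[\delta^{-2\nu}g^2\mid\lceil nu_j\rceil=r].$$

Then $n^{-1}\sum_rm_r^2=O(1)$ and $\|\chi_r\|_\nu^2\lesssim(b/n)m_r^2$. Moreover,

$$a_{\cdot r}=(n/b)P\chi_r+(\sqrt n/b)Z_n\chi_r.$$

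By (3.1), $(n/b)P\chi_r=M_jg(u)+O(n^{-\kappa}m_r)$ whenever $\lceil nu_j\rceil=r$.

Split $\chi_r=\chi'+\chi''$, where $\chi'=\chi_r1\{|\chi_r|\le Lm_r\}$. The variable $(\sqrt n/b)Z_n\chi'$ is bounded by $2Lm_r$. By (3.15), its absolute mean is $O(Lm_r/\sqrt b)$, so its second moment is $O(L^2m_r^2/\sqrt b)$.

Also $P|\chi''|\lesssim(b/n)m_r/L$. Both cases of (3.8) then give

$$E\{(\sqrt n/b)Z_n\chi''\}^2\lesssim m_r^2(b^{-1}+L^{-2})+n^{-7}.$$

Averaging over $r$ yields $n^{-1}\sum_ra_{\cdot r}^2=\|M_jg\|^2+o_p(1)$. This proves (3.17).

*Step 3: conditional normality.* Fix $t$, and put $\mu_n=\|g\|_\infty/\sqrt n\to0$ and $Y_I=T_I-E_0T_I$. Lemma 3.1(b), applied to the doubly centered matrix, gives $E_0Y_I^4\lesssim v_I^2+\mu_n^2v_I$. For blocks with $v_I\le s\le1$, it follows that

$$|E_0e^{itY_I}-e^{-t^2v_I/2}|\lesssim v_I(\sqrt s+\mu_n).$$

By (3.17), there are only $O_p(1/s)$ other blocks, and their variances are $O_p(1)$. Proposition 2.1 applies uniformly to these. Letting $n\to\infty$ and then $s\to0$ gives

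$$\sum_I|E_0e^{itY_I}-e^{-t^2v_I/2}|=o_p(1).$$

We now pass to the true conditional law. On $\Omega_n$, Lemma 3.2(a) gives

$$\bar y_I:=E[Y_I\mid\mathcal H_j]=O(\sqrt{v_I}/L+n^{-9}).$$

The function $e^{ix}-1-ix$ is bounded by $x^2/2$, and its derivative by $|x|$. Applying Lemma 3.2(a) to this function gives

$$\big|E[e^{it(Y_I-\bar y_I)}\mid\mathcal H_j]-E_0e^{itY_I}\big|\lesssim v_I/L+n^{-8}.$$

The blocks are conditionally independent, and $E[Z_ng\mid\mathcal H_j]=o_p(1)$ by Lemma 3.4. Hence

$$E[e^{itZ_nD_jf}\mid\mathcal H_j]=\exp(-t^2\|g_j^\circ\|^2/2)+o_p(1).$$

Since $Z_n\Pi_jf$ is $\mathcal H_j$-measurable, we can use this for $j=1,\dots,d$ in turn. The result is

$$Ee^{itZ_nf}=\exp\Big(-\frac{t^2}2\sum_j\|g_j^\circ\|^2\Big)\,Ee^{itZ_n\Pi_df}+o(1).\tag{3.19}$$

*Step 4: the coarse part.* Put $h=\Pi_df$. Let $S'$ be the smoothing operator built with the smaller exponent $0.55$. Since $h$ is constant on the original boxes, $S'h=h$ except near their faces. The exceptional set occupies a fraction $O(n^{-\kappa})$ of each box. On that set, $|S'h|$ is at most the maximum of $|h|$ over the box and its neighbors. These boxes have comparable masses and weights, so $\|h-S'h\|_\nu\to0$.

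By (3.16), with $\tau/2$ in place of $\tau$, we get $Z_nh=\alpha_n\Lambda h+o_p(1)$. Also, by (3.2),

$$\|\Lambda h\|_\infty\lesssim\|f\|_\infty+L^\gamma nP(|h|/N)=o(\sqrt n).$$

Lindeberg's theorem therefore gives $Ee^{itZ_nh}=\exp(-t^2\sigma^2(h)/2)+o(1)$.

*Step 5: identification of the variance.* It remains to show that

$$\sigma^2(f)=\sum_j\|g_j^\circ\|^2+\sigma^2(h)+o(1).\tag{3.20}$$

Again let $g=D_jf$. Suppose $\|\phi\|=O(1)$ and $\phi$ depends on $u_j$ only through its block. By (3.18) and (3.1), $P(g\phi)=o(1)$, uniformly over such $\phi$.

The same holds for $P((M_jg)\phi)$. Indeed, $M_jg$ has zero mean on each block and vanishes on inactive blocks. Along an active block, $c$ is constant up to a factor $1+O(n^{-\kappa})$, provided $w(u_k)\ge n^{-2}$ for all $k\ne j$. The remaining region has mass $O(n^{-2})$ and contributes $O(\|g\|_\infty/n)=o(1)$.

Taking $\phi$ to be a function of $u_k$ shows that $\|M_kg\|\to0$ for $k\ne j$.

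Next, fix any $k$ and consider the $L^2(0,1)$-valued map

$$v\mapsto\partial_k\log c(v)\,(1\{\,\cdot\le v_k\}-v_k).$$

By Assumption A, its oscillation on an active box is $O(n^{-\kappa}w(v_k)^{-1/2})$. Since $g$ has $P$-mean zero on every box,

$$\|K_kg\|\lesssim n^{-\kappa}P(|g|\,w(u_k)^{-1/2})\lesssim n^{-\kappa}\|g\|_\nu.$$

Thus $\Lambda f=\sum_jg_j^\circ+\Lambda h+o(1)$ in $L^2(P)$.

Now $g_j^\circ$ is exactly orthogonal to all functions of $u_j$, and asymptotically orthogonal to the functions $\phi$ above. Each $g_k^\circ$ with $k>j$, and each term of $\Lambda h$, is of one of these two kinds. This proves (3.20). With (3.19) and Step 4, the theorem follows. □

PROOF OF THEOREM 2.3. (i) We may assume $\eta\le1/2$. Take $\nu=\tau=\eta/2$ and $F=C_0\delta^{\eta-1/2}$, so that $\|F\|_\nu<\infty$. Since $P$ and $P_n^\#$ have uniform margins,

$$\|Z_n(f1_{Q_n^c})\|_{\mathcal F}\lesssim\sqrt n\,n^{(\tau-1)(1/2+\eta)}\to0.\tag{3.21}$$

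Let $\mathcal F_s=\{f-g:f,g\in\mathcal F,\ \|f-g\|\le s\}$. A Donsker class with a square integrable envelope is totally bounded in $L^2(P)$ and satisfies

$$\sup_m\rho_m(\mathcal F)<\infty,\qquad\lim_{s\to0}\limsup_n\rho_n(\mathcal F_s)=0;$$

see van der Vaart and Wellner (1996), Lemmas 2.3.6 and 2.3.11. For $f\in\mathcal F_s$ and $x>0$,

$$\|f\|_\nu\le x^{-\nu}s+2\|F1\{\delta<x\}\|_\nu,$$

so $\sup_{\mathcal F_s}\|f\|_\nu\to0$ as $s\to0$. Multiplication by $1_{Q_n}$ does not increase $\rho_m$, and $\|F1_{Q_n}\|_\infty=O(\sqrt n)$. Theorem 2.1, (3.21) and (2.2) therefore give

$$\lim_{s\to0}\limsup_n\big(E\|Z_nf\|_{\mathcal F_s}+E\|\alpha_n\Lambda f\|_{\mathcal F_s}\big)=0.\tag{3.22}$$

If $\phi$ is continuous with compact support in $(0,1)^d$, then $S\phi\to\phi$ uniformly. So (3.16) gives $E|Z_n\phi-\alpha_n\Lambda\phi|\to0$. Such functions are dense for $\|\cdot\|_\nu$. Applying (3.15), (3.21) and (2.2) to $f-\phi$ extends this limit to each $f\in\mathcal F$.

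Total boundedness and (3.22) make the limit uniform over $\mathcal F$. Weak convergence follows from (3.22) and the multivariate central limit theorem.

(ii) The class is Donsker, and the process in question is $Z_nf^{(n)}$. The classes $\mathcal G_n=\{f^{(n)}-f:f\in\mathcal F\}$ are uniformly bounded and have a common integrable bound on their uniform entropy. Their $L^2(P)$ radii, and hence their $\|\cdot\|_\nu$ radii, tend to zero.

Dudley's entropy bound gives $\sup_{m,n}\rho_m(\mathcal G_n)<\infty$. By symmetrization and contraction, the empirical $L^2$ radius of $\mathcal G_n$ then also tends to zero in probability. A second use of the entropy bound gives $\rho_n(\mathcal G_n)\to0$. By Theorem 2.1 and (3.21), $E\|Z_nf\|_{\mathcal G_n}\to0$. Now apply (i). □

PROOF OF COROLLARY 2.1. The arrays $f_n=(a_nh_n)^{1/2}k_n$ are eventually supported in a fixed compact subset of $(0,1)^2$. They satisfy $\|f_n\|_\infty=O((a_nh_n)^{-1/2})=o(\sqrt n)$. Since $na_n,nh_n\to\infty$, convergence of Riemann sums gives $\|f_n\|^2\to c(u,v)\int k_1^2\int k_2^2$. Also,

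$$\|M_1f_n\|^2=O(h_n),\qquad\|M_2f_n\|^2=O(a_n),\qquad|Pf_n|+\|K_jf_n\|=O((a_nh_n)^{1/2}).$$

So $\sigma^2(f_n)$ has the same limit, and Theorem 2.2 applies. □

## 4. Concluding remarks

The results move the burden of smoothness from the scores to the copula. It cannot be removed from both.

PROPOSITION 4.1. *For every $0<a<1$, there are a bivariate copula with an $a$-Hölder density $1/2\le c\le3/2$ and a uniformly bounded Donsker class $\mathcal F$ such that $\|Z_nf\|_{\mathcal F}$ is not bounded in probability.*

PROOF. Let $m$ range over $\{4^k:k\ge1\}$. For a small $\lambda>0$, put

$$\psi(u)=\lambda\sum_mm^{-a}\cos2\pi mu,\qquad c(u,v)=1+\psi(u)\cos2\pi v.$$

This is a copula density with the stated properties. Let $f_m(u,v)=\sin(2\pi mu)\cos(2\pi v)$.

For fixed $m$, a Taylor expansion and the projection of a $U$-statistic give $Z_nf_m\to_{\mathcal L}N(0,s_m^2)$. Here $s_m^2$ is the variance under $P$ of $f_m(u,v)+\phi_1(u)+\phi_2(v)$, with

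$$\phi_j(t)=\int\partial_jf_m(z)\,(1\{t\le z_j\}-z_j)\,dP(z).$$

The functions $f_m$ and $\phi_2$ are bounded uniformly in $m$, whereas

$$\int_0^1\phi_1(u)\sin2\pi u\,du=\frac m2\int_0^1\cos(2\pi mt)\,\psi(t)(1-\cos2\pi t)\,dt=\frac\lambda4m^{1-a}.$$

Hence $s_m\gtrsim m^{1-a}$ for large $m$. The class $\{m^{-(1-a)/2}f_m\}$ is Donsker, since its supremum norms are summable. The limiting variances of $Z_n$ on this class are unbounded, which proves the claim. □

Thus smoothness of any order below one is insufficient, while two derivatives with the boundary bounds of Assumption A suffice. We have not determined the exact condition between these.

Corollary 2.1 concerns the estimator with both variables ranked, whereas Mehra *et al.* (2000) rank only the covariate. For the doubly ranked estimator, neither differentiable kernels nor windows wider than $n^{-1/2}$ are needed for asymptotic normality. Its limiting variance is the same as that of the estimator computed from the unobservable $U_i$. Our results concern convergence in law and in mean; we do not obtain laws of the iterated logarithm for non-smooth scores.

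## References

Barbour, A. D. and Janson, S. (2009). A functional combinatorial central limit theorem, *Electron. J. Probab.*, **14**, 2352–2370.

Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics, *Bernoulli*, **23**, 743–772.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms, *Proc. Mach. Learn. Res.*, **125**, 610–626.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics, *Ann. Math. Statist.*, **29**, 972–994.

Dupač, V. and Hájek, J. (1969). Asymptotic normality of simple linear rank statistics under alternatives II, *Ann. Math. Statist.*, **40**, 1992–2017.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives, *Ann. Math. Statist.*, **39**, 325–346.

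Hoeffding, W. (1951). A combinatorial central limit theorem, *Ann. Math. Statist.*, **22**, 558–566.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Mehra, K. L., Ramakrishnaiah, Y. S. and Sashikala, P. (2000). Laws of iterated logarithm and related asymptotics for estimators of conditional density and mode, *Ann. Inst. Statist. Math.*, **52**, 630–645.

Owen, A. B. (1992). A central limit theorem for Latin hypercube sampling, *J. Roy. Statist. Soc. Ser. B*, **54**, 541–551.

Radulović, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions, *Bernoulli*, **23**, 3346–3384.

Ruymgaart, F. H. (1974). Asymptotic normality of nonparametric tests for independence, *Ann. Statist.*, **2**, 892–910.

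Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence, *Ann. Math. Statist.*, **43**, 1122–1135.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, *Bernoulli*, **18**, 764–782.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions, *IMS Lecture Notes Monogr. Ser.*, **55**, 234–252.
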